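# Adaptive Methods Can Diverge in Low Privacy Settings: The Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping bounds every per-example gradient, and DP-SignSGD and DP-Adam bound every step. We ask whether their iterates also stay bounded when every per-example loss is smooth and strongly convex, with condition number $\kappa$. For DP-SGD they always do, in mean square. For DP-SignSGD and DP-Adam the answer depends on the ratio $s$ of the noise multiplier to the batch size, and the threshold is $s\asymp\kappa^{1/4}$, up to absolute constants. Above it, both methods are stable on every dataset. Below it, for all sufficiently large $\kappa$, there are quadratic losses with a common minimizer on which both escape to infinity. One dataset serves for every constant learning rate, initialization and clipping threshold, for every batch size including the full batch, and for $\beta_2$ arbitrarily close to one. Sharing Adam's second moment across coordinates removes the instability at every noise level.

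## 1 Introduction

Models trained on sensitive data are commonly protected by clipping each example's gradient and adding Gaussian noise [1]. Any optimizer may process the resulting private gradients at no further privacy cost. Which one to use, and at which privacy budget $\varepsilon$, is therefore a question about dynamics.

Monzio Compagnoni et al. [2] study this question through stochastic differential equations. With hyperparameters held fixed, they obtain an asymptotic loss of order $1/\varepsilon^2$ for DP-SGD and $1/\varepsilon$ for DP-SignSGD. In their experiments, the loss of DP-SGD blows up at small $\varepsilon$, while DP-SignSGD and DP-Adam do not diverge. Their analysis models the per-example noise as isotropic and linearizes the mean response of the sign. Together, these steps make the drift parallel to the gradient.

We ask what happens without them: *for which privacy budgets are these optimizers guaranteed to have a finite asymptotic loss at all?* We take the most favorable setting, in which every per-example loss is smooth and strongly convex, and we analyze the discrete algorithms directly.

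**Contributions.** Let $s$ be the noise multiplier divided by the batch size, so that $s\propto1/\varepsilon$.

1. DP-SGD is stable for every $s$ and every learning rate. So is DP-Adam if its second moment is shared across coordinates (Theorem 4.1).
2. DP-SignSGD and DP-Adam are stable when $s\gtrsim\kappa^{1/4}$. As $s\to\infty$, their asymptotic loss is $\widetilde O(s^2)$, against $\Theta(s^4)$ for DP-SGD (Theorems 4.1 and 4.2).
3. Our main result is the converse: for every $s>0$, both methods diverge on quadratics with a common minimizer and $\kappa\lesssim(1+s)^4$ (Theorem 4.3). Larger batches, decaying learning rates and larger $\beta_2$ do not prevent this.

In summary, the high-privacy advantage of adaptive methods holds without a noise model. At low privacy their worst case is infinitely worse than that of DP-SGD.

## 2 Related Work

**Non-convergence of adaptive methods.** Reddi et al. [3] and Karimireddy et al. [4] give convex problems on which Adam and SignSGD fail. Wang and Klabjan [5] obtain strongly convex examples for Adam at batch sizes up to $n-1$. Their problem depends on the batch size, and the failure is driven by sampling variance. Dereich et al. [6] relate Adam's bias to asymmetry of the data. On the positive side, Dereich et al. [7] bound the iterates on simple stochastic quadratics. Zhang et al. [8] show that Adam can diverge for small $\beta_2$, but that on a fixed problem it reaches a neighborhood of the critical points once $\beta_2$ is close to one. None of these results involves per-example clipping.

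**Clipping in private optimization.** The bias of clipping is quantified in [9, 10]. Song et al. [11] show that clipped gradients of convex generalized linear models still descend a convex objective, and that this can fail for other losses. Our construction builds on that loss of gradient structure.

**Noise in sign methods.** Chen et al. [12] show that injected symmetric noise reduces the bias of sign and median methods. Their expansion in the inverse noise scale is the closest precursor of Theorem 4.2.

To our knowledge, earlier work gives neither the noise level that stability requires nor divergence of full-batch DP-Adam on strongly convex losses.

## 3 Preliminaries

**General setup.** Let $f=\frac1n\sum_if_i$ on $\mathbb R^d$, with minimum $f^*$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

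**Private gradients.** A batch $\gamma_k$ consists either of $B$ independent uniform indices or of the full dataset, in which case $B=n$. For a clipping threshold $C$ and a noise multiplier $\sigma>0$, put
$$c_i(x)=\frac{\nabla f_i(x)}{\max\{C,|\nabla f_i(x)|\}},\qquad c_\gamma=\frac1B\sum_{i\in\gamma}c_i,\qquad \bar c=\frac1n\sum_ic_i,\qquad s=\frac\sigma B .$$
The private gradient is $g_k=C\,(c_{\gamma_k}(x_k)+sZ_k)$, with independent $Z_k\sim\mathcal N(0,I_d)$. The calibration used in [2] for $T$ steps and budget $(\varepsilon,\delta)$ is
$$s=\frac{\sqrt{T\log(1/\delta)}}{n\varepsilon}.\tag{1}$$

**Definition 3.1.** Each optimizer iterates $x_{k+1}=x_k-\eta_ku_k$.

- **DP-SGD:** $u_k=g_k$.
- **DP-SignSGD:** $u_k=\operatorname{sign}(g_k)$, coordinatewise.
- **DP-Adam:** $u_k=\hat m_k/(\sqrt{\hat v_k}+\epsilon_0)$, coordinatewise, where
$$\hat m_k=\frac{1-\beta_1}{1-\beta_1^{k+1}}\sum_{l=0}^k\beta_1^lg_{k-l},\qquad \hat v_k=\frac{1-\beta_2}{1-\beta_2^{k+1}}\sum_{l=0}^k\beta_2^lg_{k-l}^2 .$$
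- **DP-AdamNorm:** as DP-Adam, with every entry of $\hat v_k$ replaced by the average of its entries. This is the scalar normalization of AdaGrad-Norm [13].

Throughout, $\frac12\le\beta_2<1$, $0\le\beta_1<\sqrt{\beta_2}$ and $0\le\epsilon_0\le Cs$. The last condition says that Adam's numerical stabilizer does not exceed the standard deviation of the privacy noise.

**Definition 3.2.** For a constant learning rate $\eta$, the *asymptotic loss* is $\mathcal L=\limsup_k\mathbb E[f(x_k)-f^*]$. An optimizer is *stable* on a dataset if $\mathcal L<\infty$ for every $\eta>0$ and every $x_0$.

## 4 Theoretical Results

Section 4.1 treats the two methods that are always stable. Sections 4.2 and 4.3 give the two sides of the threshold. The proofs are in the Appendix.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide only absolute constants. Rates stated as $s\to\infty$ hold with the dataset and all other hyperparameters fixed, as in Protocol A of [2].

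### 4.1 DP-SGD and DP-AdamNorm: Stable at Every Privacy Level

**Theorem 4.1.** *Under Assumption 1, DP-SGD and DP-AdamNorm are stable for every $s$, $C$ and batch size. As $s\to\infty$,*
$$\mathcal L_{\rm SGD}=\Theta(s^4),\qquad \mathcal L_{\rm AdamNorm}=O(s^2\log^4s).$$

**Takeaway.** Far from the minimizer, every clipped gradient has a radial component of at least about $\kappa^{-1/2}$. The mean update of either method is a positive combination of these gradients, so it moves the iterate inward.

### 4.2 DP-SignSGD and DP-Adam: Stable When $s\gtrsim\kappa^{1/4}$

**Theorem 4.2.** *There is an absolute constant $K_1$ such that, under Assumption 1, DP-SignSGD and DP-Adam are stable whenever $s\ge K_1\kappa^{1/4}$. For DP-SignSGD it suffices that $s^2>\frac{1+\kappa}{12\sqrt\kappa}$. As $s\to\infty$,*
$$\mathcal L_{\rm Sign}=\Theta(s^2),\qquad \mathcal L_{\rm Adam}=O(s^2\log^4s).$$

**Takeaway.** The ordering found in [2] holds for the discrete algorithms, including DP-Adam, for which it had been observed empirically. Both exponents are twice those of [2]. Large noise carries the iterates to where clipping caps the restoring force, and there the linearized drift no longer applies.

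### 4.3 DP-SignSGD and DP-Adam: Divergence When $s\lesssim\kappa^{1/4}$

**Theorem 4.3.** *There are absolute constants $K_2$ and $n_0$ with the following property. For every $s>0$ and every multiple $n$ of $n_0$, there are losses $f_i(x)=\frac12x^\top H_ix$ satisfying Assumption 1, with*
$$\kappa\le K_2(1+s)^4,\qquad d\le K_2(1+s^{-2}),$$
*on which the following hold for DP-SignSGD and DP-Adam. They hold for every $C$, every batch size including the full batch, and every $(\beta_1,\beta_2,\epsilon_0)$ allowed in Definition 3.1.*

*(a) For every constant $\eta>0$ and every $x_0$, we have $|x_k|\to\infty$ in probability, and so $\mathcal L=\infty$. For DP-SignSGD the divergence is almost sure.*

*(b) There are $c>0$ and a nonempty open set of initial points from each of which*
$$\mathbb P\Big(|x_k|\ge c\Big(1+\sum_{j<k}\eta_j\Big)\text{ for all }k\Big)\to1\qquad\text{as }\eta_0\to0,$$
*uniformly over nonincreasing schedules $(\eta_k)$.*

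The losses share a narrow valley whose axis is not a coordinate axis. Across the valley, the mean clipped gradient drives the iterate around a closed loop. Along the loop it has a few large positive coordinates and more small negative ones. Coordinatewise normalization compresses the large coordinates most, which produces an outward drift along the valley. For $s\ge1$ this drift has order $s^{-3}$, while the restoring drift has order $s^{-1}\kappa^{-1/2}$. Below the threshold the iterate therefore leaves along a helix.

**Takeaway.** For large $\kappa$, the noise multiplier needed for worst-case stability is $\sigma\asymp B\kappa^{1/4}$. Under (1), the critical budget is
$$\varepsilon_{\rm crit}\asymp\frac{\sqrt{T\log(1/\delta)}}{n\,\kappa^{1/4}},$$
and the unstable side is that of *larger* $\varepsilon$. The failure is visible within a finite private run. Replicating the dataset at fixed $s$ leaves the law of the iterates unchanged, while (1) lets $T$ grow at fixed $\varepsilon$.

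**Remark 4.4.** In the full batch, clipping and the sign are each harmless alone.

- *Clipping alone.* On these data $\langle x,c_i(x)\rangle>0$ for $x\ne0$. Hence DP-SGD converges to the minimizer almost surely when $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, by the Robbins–Siegmund lemma applied to $|x_k|^2$.
- *The sign alone.* Without clipping, a noisy sign step changes $f$ in expectation by at most $-\eta(\|\nabla f\|_1-dCs)+L\eta^2d/2$. This is below $-1$ outside a ball, so the iterates return to that ball infinitely often.

## 5 Conclusion

With per-example clipping, privacy noise stabilizes coordinatewise adaptive methods by making their mean update nearly linear in the clipped gradient. On strongly convex losses the amount required is $\sigma\asymp B\kappa^{1/4}$. It has the same order for DP-SignSGD and DP-Adam, uniformly in the momentum parameters considered here.

**Practitioner guidance.** Relaxing $\varepsilon$, or enlarging the batch at a fixed noise multiplier, lowers $s$ and can remove the stability guarantee. If a worst-case guarantee is wanted, a shared second moment provides one at every budget and keeps the high-privacy bound of DP-Adam.

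# Appendix

Unless it is declared absolute, $K$ denotes a constant that may change between lines. It may depend on the losses, $d$, $C$, $\beta_1$, $\beta_2$ and an upper bound on $1/s$.

## A Technical Results

If $D$ is a 1-Lipschitz function on a Hilbert space with $D(y)\ge\|y\|$, then wherever $D$ is positive,
$$\Big\|\frac y{D(y)}-\frac{y'}{D(y')}\Big\|\le\frac{2\|y-y'\|}{D(y)}.\tag{2}$$

**Lemma A.1.** *Under Assumption 1,*
$$|c_i(x)-c_i(x')|\le\frac{K|x-x'|}{1+|x|},\qquad \liminf_{|x|\to\infty}\frac{\langle x,c_i(x)\rangle}{|x|}\ge\frac{2\sqrt\kappa}{1+\kappa}\ge\frac1{\sqrt\kappa}.$$

*Proof.* Let $x_i^*$ minimize $f_i$, and put $z=x-x_i^*$ and $g=\nabla f_i(x)$. The first claim follows from (2) and $|g|\ge\mu|z|$. For the second, the standard inequality for smooth strongly convex functions gives
$$\langle g,z\rangle\ge\frac{\mu L|z|^2+|g|^2}{\mu+L}\ge\frac{2\sqrt{\mu L}}{\mu+L}|z||g|,$$
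and $c_i=g/|g|$ for large $|x|$. ∎

**The mean update.** Put $y_k=g_k/(Cs)=c_{\gamma_k}(x_k)/s+Z_k$ and $\bar\epsilon=\epsilon_0/(Cs)\in[0,1]$. Let $w_l=(1-\beta_1)\beta_1^l$ and $b_l=(1-\beta_2)\beta_2^l$. For a real sequence $y=(y_l)_{l\ge0}$ define
$$m(y)=\sum_lw_ly_l,\quad \|y\|^2=\sum_lb_ly_l^2,\quad D(y)=\|y\|+\bar\epsilon,\quad \psi(y)=\frac{m(y)}{D(y)} .$$
Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|m(y)|\le K\|y\|$. Hence the updates of DP-Adam are bounded. With $r=\sqrt{\beta_2}$, each coordinate satisfies
$$|u_k-\psi(y_k,\dots,y_0,0,\dots)|\le Kr^k.\tag{3}$$
For DP-AdamNorm the same holds for vector-valued sequences, with $\psi=\sqrt d\,m/(\|\cdot\|+\sqrt d\,\bar\epsilon)$. For DP-SignSGD set $\psi(y)=\operatorname{sign}y_0$ and $w=b=(1,0,\dots)$.

Define $U(x)=\mathbb E\,\psi(\tilde y)$, where the $\tilde y_l$ are independent copies of $c_\gamma(x)/s+Z$. Here $\psi$ acts coordinatewise, except for DP-AdamNorm. For DP-Adam, $U$ is the vector field of Dereich and Jentzen [14], evaluated on private gradients.

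**Lemma A.2.** *Consider DP-SignSGD or DP-Adam. For a bounded real sequence $a$, let $\Psi(a)=\mathbb E\,\psi(a+Z)$, where $Z$ is a standard Gaussian sequence. Let $\|a\|_*^2=\sum_l(w_l+b_l)a_l^2$. There are $\alpha_l,\alpha',\alpha''\ge0$, with $\alpha:=\sum_l\alpha_l\asymp1$ and $\alpha'+\alpha''\asymp1$, such that:*

*(i) if $\|a\|_\infty\le1$, then $|\Psi(a)-\sum_l\alpha_la_l|\lesssim\|a\|_*^3$;*

*(ii) if the $a_l$ are independent copies of a variable $X$ with $|X|\le\varrho\le1$, then*
$$\big|\mathbb E\,\Psi(a)-\big(\alpha\,\mathbb EX-\alpha'\,\mathbb EX^3-\alpha''\,\mathbb EX\,\mathbb EX^2\big)\big|\lesssim\varrho^4;$$

*(iii) $|U(x)-U(x')|\le K|x-x'|/(1+|x|)$.*

*Proof.* For the sign, $\Psi(a)=\operatorname{Erf}(a_0/\sqrt2)$. The claims hold with $\alpha=\sqrt{2/\pi}$, $\alpha'=\alpha/6$ and $\alpha''=0$. We turn to Adam.

• *Step 1: Negative moments.* Split the indices into consecutive blocks of twelve, and let $X_i$ be the squared Euclidean norm of block $i$ of $a+Z$. Each block has a density bounded by one on $\mathbb R^{12}$, so $\mathbb EX_i^{-5}\lesssim1$. Since $\beta_2\ge\frac12$,
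$$\|a+Z\|^2\ge2^{-11}\sum_ib_{12i}X_i,\qquad \sum_ib_{12i}\ge\tfrac1{12}.$$
Jensen's inequality gives $\mathbb E\|a+Z\|^{-10}\lesssim1$.

• *Step 2: Taylor expansion.* The $p$-th derivative of $1/D$ at $y$ has norm $\lesssim\|y\|^{-p-1}$ for $p\le4$, and $|m(a)|\le\|a\|_*$. Thus, for $1\le p\le4$,
$$|\partial_a^p\psi(y)|\lesssim\|a\|_*^p\,(1+|m(y)|)\,(1+\|y\|^{-5}).$$
By Step 1, we may take expectations in Taylor's formula with integral remainder. The case $p=1$ and Lemma A.1 give (iii).

The function $\Psi$ is odd. For $\|a\|_\infty\le1$ it therefore equals a linear form plus a cubic form plus $O(\|a\|_*^4)$. Both forms are bounded with respect to $\|\cdot\|_*$ by absolute constants. This gives (i), and shows that the forms are determined by finitely supported $a$.

• *Step 3: Coefficients.* For finitely supported $a$, we have $\Psi(a)=\mathbb E[\psi(Z)e^{\langle a,Z\rangle-|a|^2/2}]$. The term $w_lZ_l/D(Z)$ is odd in $Z_l$ and even in every other entry. So the only monomials of degree at most three are $a_l$, $a_l^3$ and $a_la_j^2$ with $j\ne l$. Write $D=D(Z)$. The coefficient of $a_l$ is $\alpha_l=w_l\,\mathbb E[Z_l^2/D]$. By Gaussian integration by parts, the other two are
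$$\frac{w_l}6\,\mathbb E\frac{Z_l^4-3Z_l^2}D=-\frac{w_l}6\,\mathbb E\frac{b_lZ_l^4}{\|Z\|D^2},\qquad \frac{w_l}2\,\mathbb E\frac{Z_l^2(Z_j^2-1)}D=-\frac{w_l}2\,\mathbb E\frac{b_jZ_l^2Z_j^2}{\|Z\|D^2}.$$
Let $-\alpha'$ and $-\alpha''$ be their respective sums. This gives (ii).

The sum $\alpha'+\alpha''$ lies between $\frac16$ and $\frac12$ times $\sum_lw_l\,\mathbb E[Z_l^2\|Z\|/D^2]$. The upper bounds on $\alpha$ and $\alpha'+\alpha''$ follow from Step 1. The lower bounds follow from $\mathbb E[Z_l^2/V]\ge(\mathbb E|Z_l|)^2/\mathbb EV$, with $V=D$ and $V=D^2/\|Z\|$. ∎

Let $\mathcal F_k$ be generated by the batches and noise before step $k$. To control Adam's memory, define
$$Y_0=0,\qquad Y_{k+1}=rY_k+|Z_k|,\qquad \bar Y=\mathbb E|Z_0|/(1-r).$$
For DP-SignSGD we set $Y_k=\bar Y=0$ and omit every term containing $r^\ell$ below.

**Lemma A.3.** *For DP-SignSGD, DP-Adam and DP-AdamNorm, with learning rates at most $\eta_0$ and $k\ge\ell\ge0$,*
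$$\big|\mathbb E[u_k\mid\mathcal F_{k-\ell}]-U(x_{k-\ell})\big|\le Kr^\ell(1+Y_{k-\ell})+\frac{K\ell^2\eta_0}{1+|x_{k-\ell}|}.$$

*Proof.* Condition on $\mathcal F_{k-\ell}$ and put $x=x_{k-\ell}$. The next $\ell$ iterates lie within $K\ell\eta_0$ of $x$. The laws of $c_\gamma(x)/s+Z$ and $c_\gamma(x')/s+Z$ are within total variation $\max_i|c_i(x)-c_i(x')|/s$. Couple them step by step, using the sequence $\tilde y$ that defines $U(x)$. By Lemma A.1, $(y_k,\dots,y_{k-\ell})=(\tilde y_0,\dots,\tilde y_\ell)$ except with probability $K\ell^2\eta_0/(1+|x|)$. Since $\psi$ is bounded, this accounts for the second term.

On the event of agreement, $(y_k,\dots,y_0,0,\dots)$ and $\tilde y$ differ in $\|\cdot\|$ by at most
$$r^{\ell+1}\big(1/s+Y_{k-\ell}+\|(\tilde y_{\ell+1},\tilde y_{\ell+2},\dots)\|\big).$$
By (2), their images under $\psi$ differ by at most $K/\|\tilde y\|$ times this amount. Cauchy–Schwarz, Step 1 of Lemma A.2 and (3) give the first term. ∎

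## B Proofs of the Main Results

### B.1 Stability

We use an exponential Lyapunov function, as in Hajek [15]. In this subsection $K$ may also depend on $\eta$ and on the radius $R$ below.

**Lemma B.1.** *Consider one of the methods in Lemma A.3. Suppose $\langle x,U(x)\rangle\ge\theta|x|$ for $|x|\ge R$, where $0<\theta\le\frac12$. Then*
$$\limsup_k\mathbb E|x_k|^2\le K\theta^{-2}\log^4(1/\theta).$$
*For DP-SignSGD the logarithm can be dropped.*

*Proof.* For $\lambda\le\min\{\theta,1/R\}$ put
$$W(x)=e^{\sqrt{1+\lambda^2|x|^2}},\qquad \varphi(x)=\frac{\lambda x}{\sqrt{1+\lambda^2|x|^2}} .$$
Then $\nabla W=\lambda W\varphi$, $\|\nabla^2W\|\le2\lambda^2W$, and $\log W$ is $\lambda$-Lipschitz. Treating $|x|<R$, $R\le|x|<1/\lambda$ and $|x|\ge1/\lambda$ separately gives
$$W\langle\varphi,U\rangle\ge\tfrac12\theta W-K\theta.\tag{4}$$

Let $\Delta$ bound the step length, and write $W_k=W(x_k)$ and $j=k-\ell$. If $\lambda(\ell+1)\Delta\le1$, then $W_k\le3W_j$ and
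$$W_{k+1}\le W_k-\eta\lambda W_j\langle\varphi(x_j),u_k\rangle+K\lambda^2(\ell+1)W_j .$$
For $i<j$, the noise $Z_i$ is independent of $W_i$, and $W_i$ and $W_j$ differ by a factor of at most $e^{\lambda\Delta(j-i)}$. So if $e^{2\lambda\Delta}\le r^{-1/2}$,
$$\mathbb E[W_jY_j]\le\sum_{i<j}r^{j-1-i}e^{2\lambda\Delta(j-i)}\,\mathbb E|Z_0|\,\mathbb EW_j\le K\,\mathbb EW_j .$$
Combining these bounds with Lemma A.3, (4) and $|\varphi(x)|\le\lambda|x|$ yields
$$\mathbb EW_{k+1}\le\mathbb EW_k-\lambda\big(\tfrac12\eta\theta-Kr^\ell-K\lambda(\ell+1)^2\big)\mathbb EW_j+K\lambda\theta .$$
For a large constant $K'$, choose $\ell=\lceil K'\log(1/\theta)\rceil$, or $\ell=0$ for the sign, and $\lambda=\theta/(K'(\ell+1)^2)$. Then
$$\mathbb EW_{k+1}\le(1-\eta\lambda\theta/12)\,\mathbb EW_k+K\lambda\theta .$$
Hence $\limsup\mathbb EW_k\le K$. Finally, $|x|^2\le2W/\lambda^2$. ∎

For the next two proofs, place the minimizer of $f$ at the origin. By Lemma A.1, fix $R$ such that $\langle x,c_i(x)\rangle\ge|x|/(2\sqrt\kappa)$ for all $i$ and all $|x|\ge R$.

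**Proof of Theorem 4.1.**

• *DP-SGD.* Inequality (4) holds with $\bar c$ in place of $U$ and $\theta=1/(2\sqrt\kappa)$. For the step $v=-\eta g_k$,
$$W(x+v)\le W(x)\big(1+\lambda\langle\varphi(x),v\rangle+\lambda^2|v|^2e^{\lambda|v|}\big).$$
If $\lambda\le1/(1+s)$, then $\mathbb E[|v|^2e^{\lambda|v|}\mid\mathcal F_k]\le K(1+s^2)$. Taking $\lambda=1/(K'(1+s^2))$ gives $\limsup\mathbb EW_k\le K$ as before. Thus $\mathcal L\le K(1+s)^4$.

Conversely,
$$\mathbb E|x_{k+1}|^2\ge\mathbb E|x_k|^2-2\eta C\,\mathbb E|x_k|+\eta^2C^2s^2d .$$
The second moments are bounded, so $\limsup\mathbb E|x_k|\ge\eta Cs^2d/2$. Strong convexity gives $\mathcal L\ge s^4/K$.

• *DP-AdamNorm.* In the $l$-th term of $U(x)$, condition on all batches and on all noise vectors except $Z_l$. The reciprocal of the denominator is then a positive function $F(|a+Z_l|)$, where $a=c_\gamma(x)/s$. By rotation invariance,
$$\mathbb E[(a+Z_l)F(|a+Z_l|)]=e^{-|a|^2/2}\,\mathbb E\big[Z_lF(|Z_l|)\sinh\langle a,Z_l\rangle\big]=\Lambda a,$$
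where $\Lambda\ge e^{-1/(2s^2)}\,\mathbb E[Z_{l,1}^2F(|Z_l|)]$. Moreover $F(|Z_l|)\ge1/(\|Z\|+1/s+\sqrt d)$. By Cauchy–Schwarz, the mean of $\Lambda$ given the batches is therefore at least $1/K$. Hence $\langle x,U(x)\rangle\ge|x|/(Ks)$ for $|x|\ge R$, and Lemma B.1 applies. ∎

**Proof of Theorem 4.2.** Let $s\ge1$. Let $a^{(j)}$ be the sequence of $j$-th coordinates of the independent copies of $c_\gamma(x)/s$. Then $\sum_j\|a^{(j)}\|_*^2\le2/s^2$, so Lemma A.2(i) gives
$$|U(x)-\alpha\bar c(x)/s|\lesssim\mathbb E\sum_j\|a^{(j)}\|_*^3\lesssim s^{-3}.$$
If $s\ge K_1\kappa^{1/4}$ with $K_1$ large, Lemma B.1 applies with $\theta\asymp1/(s\sqrt\kappa)$.

For the sign, $|\operatorname{Erf}(t/\sqrt2)-\alpha t|\le\alpha|t|^3/6$ for all $t$. The error above is thus at most $\alpha/(6s^3)$ for every $s$. By Lemma A.1, stability follows once $1/(6s^2)<2\sqrt\kappa/(1+\kappa)$.

Also for the sign, $|U|\le1/s$, so
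$$\mathbb E|x_{k+1}|^2\ge\mathbb E|x_k|^2-2\eta\,\mathbb E|x_k|/s+\eta^2d .$$
Hence $\limsup\mathbb E|x_k|\ge\eta ds/2$ and $\mathcal L\ge s^2/K$. ∎

### B.2 The Divergent Dataset

We first build a cross-section of the valley. Let $\Pi=\{z\in\mathbb R^5:\sum_jz_j=0\}$, and regard $\Pi\times\mathbb R$ as a subspace of $\mathbb R^6$. We write $\operatorname{avg}_i$ for the average over examples.

**Lemma B.2.** *There are positive, strictly convex quadratic polynomials $q_1,\dots,q_{n_0}$ on $\Pi\times\mathbb R$, and continuous functions $\Phi_1,\Phi_2\ge0$ with a common zero, with the following properties. The set $\mathcal T=\{\Phi_1\le1,\Phi_2\le1\}$ is compact, both $\Phi_a$ are smooth near it, and no $\nabla q_i$ vanishes on it. Put $\nu_i=\nabla q_i/|\nabla q_i|$ and $M_{p,j}=\operatorname{avg}_i\nu_{i,j}^p$. Then on $\mathcal T$:*

*(i) $\langle\nabla\Phi_a,\operatorname{avg}_i\nu_i\rangle>0$ wherever $\Phi_a=1$;*

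*(ii) the following three sums are positive:*
$$S_1=\sum_{j\le5}M_{1,j}^3,\qquad S_2=\sum_{j\le5}M_{1,j}M_{2,j},\qquad S_3=\sum_{j\le5}M_{3,j}.$$

*Proof.*

• *Step 1: A skewed loop.* With $\phi_j=\phi+2\pi j/5$, let
$$\Gamma_j(\phi)=-\sin\phi_j-\tfrac14\sin2\phi_j .$$
This is a smooth embedded closed curve in $\Pi$, because its projection onto the first Fourier mode traverses a circle once. Only harmonics divisible by five survive summation over $j$, so
$$\sum_j(-\Gamma_j')^3=\sum_j\big(\cos\phi_j+\tfrac12\cos2\phi_j\big)^3=\tfrac{15}8+\tfrac{15}{16}\cos5\phi>0 .$$
Let $\Phi_1=\operatorname{dist}(z,\Gamma)^2/r_0^2$ and $\mathcal T_0=\{\Phi_1\le1\}\subset\Pi$. For small $r_0$, the nearest point $\Gamma(\phi(z))$ is smooth in $z$ near $\mathcal T_0$. Define
$$G(z)=-\Gamma'(\phi(z))+z-\Gamma(\phi(z)).$$
Then $\langle\nabla\Phi_1,G\rangle=2\Phi_1$. For small $r_0$ we also have $\sum_jG_j^3>0$ on $\mathcal T_0$.

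• *Step 2: Approximation.* We adapt the density argument of Leshno et al. [16]. Let $\chi(t)=(1+t^2)^{-1/2}$. Consider the closed span in $C(\mathcal T_0;\mathbb R^2)$ of the pairs $(\chi\circ A,\chi^2\circ A)$, with $A$ affine. Take $A=\lambda\langle v,z\rangle+t$ and differentiate $k$ times at $\lambda=0$. This shows that the span contains
$$\langle v,z\rangle^k\big(\chi^{(k)}(t),(\chi^2)^{(k)}(t)\big).$$
As $t$ varies, the vectors in parentheses span $\mathbb R^2$, since no nontrivial combination of $\chi$ and $\chi^2$ is a polynomial. Powers of linear forms span the polynomials. The closed span is therefore all of $C(\mathcal T_0;\mathbb R^2)$.

Consider the five unit vectors obtained by permuting $(4,-1,-1,-1,-1)/\sqrt{20}$. They span $\Pi$ and sum to zero, so a negative coefficient on one can be replaced by positive coefficients on the others. Approximate the coefficients by rationals, and repeat terms to clear denominators. We obtain a finite list of affine functions $A_i$ and vectors $p_i$ among these five, such that
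$$P=\operatorname{avg}_i\chi(A_i)p_i\qquad\text{and}\qquad P'=\operatorname{avg}_i\chi(A_i)^2p_i,$$
after multiplication by one common positive number, are uniformly as close to $G$ as we wish.

Each $p_i$ satisfies $p_{i,j}^2=\frac3{\sqrt{20}}p_{i,j}+\frac15$. If $\nu_i$ is replaced by $\chi(A_i)p_i$, the three sums in (ii) therefore become
$$\sum_jP_j^3,\qquad \frac3{\sqrt{20}}\langle P,P'\rangle,\qquad \frac3{\sqrt{20}}\operatorname{avg}_i\chi(A_i)^3 .$$
For a close enough approximation, all three are positive on $\mathcal T_0$, and $\langle\nabla\Phi_1,P\rangle>0$ on its boundary.

• *Step 3: Realization by quadratics.* For each $i$, take the two polynomials
$$q_i^\pm(z,z_6)=\langle p_i,z\rangle\pm A_i(z)z_6+\frac\Lambda2z_6^2+\frac{|z|^2}{2\sqrt\Lambda}+\text{const}.$$
They are strictly convex once $\sqrt\Lambda>|\nabla A_i|^2$, and we choose the constant to make them positive. Let $\Phi_2=(\Lambda z_6/v_0)^2$, so that $v=\Lambda z_6$ ranges over $[-v_0,v_0]$.

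As $\Lambda\to\infty$, we have $\nabla q_i^\pm\to(p_i,\,v\pm A_i(z))$, uniformly in $(z,v)$. In the limit, the normalized gradients have $\Pi$-components $\chi(A_i\pm v)p_i$. Their last components sum to $S(A_i+v)-S(A_i-v)$, where $S(t)=t\chi(t)$ is strictly increasing. This sum has the sign of $v$, which gives (i) for $\Phi_2$.

Choose $v_0$ so small that the strict inequalities of Step 2 persist. Then choose $\Lambda$ large. ∎

Fix these objects once and for all, so that any constant depending only on them is absolute.

**Lifting to a valley.** Let $d=6N$, with coordinates $x_{j,l}$ for $j\le6$ and $l\le N$. Put $e=(1,1,1,1,1,0)/\sqrt5$ and $t(x)=N^{-1/2}\sum_{j,l}e_jx_{j,l}$. Given $h\in(0,1]$, every $x$ with $t=t(x)>0$ has a unique representation
$$\sqrt N\,x_{j,l}=t\,(e_j+h\zeta_j+h\pi_{j,l}),\qquad \zeta\in\Pi\times\mathbb R,\qquad \sum_l\pi_{j,l}=0 .\tag{5}$$
Define
$$f_i(x)=(ht)^2\Big(q_i(\zeta)+\frac{|\pi|^2}{2N}\Big).$$
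The quantities $t$, $ht\zeta$ and $ht\pi/\sqrt N$ are orthonormal linear coordinates of $x$. The homogenization of a positive strictly convex quadratic is positive definite. Thus $f_i$ extends to a quadratic form on $\mathbb R^d$, with eigenvalues $\gtrsim h^2$ and $\lesssim1$. In particular $\kappa\lesssim h^{-2}$. Each loss is repeated $n/n_0$ times.

Given $\omega>0$, let the family $(\Phi_a)$ consist of $\Phi_1(\zeta)$, $\Phi_2(\zeta)$ and all $\pi_{j,l}^2/\omega^2$. These functions of $x$ are homogeneous of degree zero. They define the cone
$$\mathcal K=\{t>0,\ \Phi_a\le1\text{ for all }a\}.$$
A dot will denote differentiation along the vector field $-U$.

**Lemma B.3.** *One can choose $N\lesssim1+s^{-2}$, $h\gtrsim(1+s)^{-2}$ and $\omega$, depending only on $s$, with the following property. For DP-SignSGD and DP-Adam, with any $C$ and any batch size, there is $t_*>0$ such that on $\mathcal K\cap\{t\ge t_*\}$:*

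- *$U$ is homogeneous of degree zero;*
- *$\dot t>0$;*
- *$\dot\Phi_a<0$ wherever $\Phi_a=1$.*

*Proof.* All constants in $O(\cdot)$ are absolute here. Put
$$\tilde q_i=2q_i-\langle\nabla q_i,\zeta\rangle,\qquad R_i^2=|\nabla q_i|^2+h^2\tilde q_i^2+|\pi|^2/N .$$
Differentiation gives $|\nabla f_i|=htR_i$, and $R_i\asymp1$ on $\mathcal K$ for $\omega\le1$. So for $t\ge t_*$, with $t_*\asymp C/h$, every gradient is clipped and
$$\sqrt N\,(c_i)_{j,l}=\frac{(\nabla q_i)_j+h\tilde q_ie_j+\pi_{j,l}}{R_i}=\nu_{i,j}+O(h+\omega).\tag{6}$$
This proves homogeneity.

Let $\varrho=1/(s\sqrt N)$. For small $h$ and $\omega$, every coordinate of $c_\gamma/s$ is at most $2\varrho$ in absolute value. If $\varrho\le\frac12$, Lemma A.2(ii) gives
$$\sqrt N\,U_{j,l}=\frac\alpha s\big(\sqrt N\,\bar c_{j,l}+O(\varrho^2)\big).$$
Differentiating (5) and using (6), we obtain
$$\frac{sht}\alpha\,\dot\zeta=-\operatorname{avg}_i\nu_i+O(h+\omega+\varrho^2),\qquad \frac{sht}\alpha\,\dot\pi_{j,l}=-\pi_{j,l}\operatorname{avg}_iR_i^{-1}+O(h+\varrho^2).\tag{7}$$

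For $\dot t=-t(U)$ we keep the cubic terms of Lemma A.2(ii). The linear term is small, because (6) gives $t(c_i)=h\tilde q_i/R_i$. Therefore
$$s\,\dot t=O(h)+\frac{\varrho^2}{\sqrt5}\big(\alpha'S'+\alpha''S''+O(h+\omega+\varrho)\big),\tag{8}$$
where the moments of a mean of $B$ independent draws give
$$S'=\frac{(B-1)(B-2)S_1+3(B-1)S_2+S_3}{B^2},\qquad S''=\frac{(B-1)S_1+S_2}B .$$
For the full batch, $S'=S''=S_1$. In every case $S'$ and $S''$ are convex combinations of $S_1,S_2,S_3$. By Lemmas A.2 and B.2(ii), $\alpha'S'+\alpha''S''\gtrsim1$.

Choose small absolute constants $\omega$ and $h_0$, and then a small absolute constant $\varrho_0$. Set
$$N=\lceil(\varrho_0s)^{-2}\rceil,\qquad h=h_0\varrho^2,$$
so that $\varrho\le\varrho_0$. Then (8) is positive. By (7) and Lemma B.2(i), $\dot\Phi_a<0$ wherever $\Phi_a=1$. Finally, $\varrho^{-2}=s^2N\le s^2+\varrho_0^{-2}$, which gives the bound on $h$. ∎

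### B.3 Escape of the Discrete Iterates

From here on, constants may depend on the dataset, $s$, $C$, the batch size and the method, but not on the schedule. Let $\mathcal K_0=\{t>0,\ \Phi_a\le\frac12\text{ for all }a\}$. This cone has nonempty interior.

**Lemma B.4.** *There is $\theta>0$ such that for all $\iota,\bar y>0$ there is $R$ with the following property. Let the schedule be nonincreasing. Suppose that at some time $k_0$,*
$$x_{k_0}\in\mathcal K_0,\qquad t_0:=t(x_{k_0})\ge\max\{2t_*,R\eta_0\},\qquad Y_{k_0}\le\bar y .$$
*Then, with probability at least $1-\iota$ given $\mathcal F_{k_0}$,*
$$t(x_k)\ge\frac{t_0}4+\frac\theta2\sum_{j=k_0}^{k-1}\eta_j\qquad\text{for all }k\ge k_0 .$$

*Proof.* Count time from $k_0$, and put $\tau_k=\sum_{j<k}\eta_j$.

• *Step 1: Barriers.* Let $V_a=t\,(\Phi_a-1+\omega_0)$, so that $\dot V_a=t\dot\Phi_a+\dot t\,(\Phi_a-1+\omega_0)$. By Lemma B.3, homogeneity and compactness, there are $\omega_0\in(0,\frac12)$ and $\theta>0$ such that, on $\mathcal K\cap\{t\ge t_*\}$,
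$$\dot t\ge2\theta,\qquad \dot V_a\le-2\theta\ \text{ wherever }V_a\ge0 .$$
On a conic neighborhood of $\mathcal K$ we have $|\nabla V_a|\le K$ and $\|\nabla^2V_a\|\le K/t$. A point with $t>0$ lies in $\mathcal K$ exactly when $V_a\le\omega_0t$ for all $a$.

• *Step 2: Noise.* Fix a small $\varsigma>0$. The constants $K$ below do not depend on it. Let $K_0$ be the constant of Lemma A.3, and choose $\ell\ge1$ with $K_0r^\ell(1+\bar Y)\le\varsigma$. For $k\ge\ell$ put
$$\xi_k=u_k-\mathbb E[u_k\mid\mathcal F_{k-\ell}],\qquad \xi_k'=K_0r^\ell(Y_{k-\ell}-\bar Y).$$
For $k<\ell$ put $\xi_k=u_k-U(x_k)$ and $\xi'_k=0$. By Lemmas A.3 and A.2(iii), for $k\ge\ell$,
$$|u_k-\xi_k-U(x_k)|\le\varsigma+\xi_k'+\frac{K\ell^2\eta_0}{1+|x_{k-\ell}|}.\tag{9}$$

Along each residue class modulo $\ell+1$, the $\xi_k$ with $k\ge\ell$ are bounded martingale differences. Moreover,
$$(1-r)\sum_{j<k}(Y_j-\bar Y)=\sum_{j<k}\big(|Z_j|-\mathbb E|Z_j|\big)+Y_0-Y_k,$$
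and $Y_k\le\bar y+\max_{j<k}|Z_j|/(1-r)=o(k)$ almost surely. Azuma's inequality and the strong law thus give $M$, independent of the starting point and the schedule, such that with probability at least $1-\iota$,
$$\Big|\sum_{j<k}\xi_j\Big|,\ \Big|\sum_{j<k}\xi_j'\Big|\le\varsigma(M+k)\qquad\text{for all }k.$$
Work on this event, and take $R=\max\{M,\ell^2/\varsigma\}$. Since the schedule is nonincreasing, summation by parts gives
$$\Big|\sum_{j<k}\eta_j\xi_j\Big|,\ \Big|\sum_{j<k}\eta_j\xi_j'\Big|\le\varsigma(M\eta_0+\tau_k)\le\varsigma(t_0+\tau_k).\tag{10}$$

• *Step 3: Induction.* Let $\tilde x_k=x_k+\sum_{j<k}\eta_j\xi_j$. We claim that
$$\tilde x_k\in\mathcal K,\qquad t(\tilde x_k)\ge t_0/2+\theta\tau_k\qquad\text{for all }k.$$
This holds at $k=0$. Suppose it holds up to time $k$. For $j\le k$, (10) gives $|x_j-\tilde x_j|\le K\varsigma\,t(\tilde x_j)$. For small $\varsigma$ it follows that $t(x_j)\ge t(\tilde x_j)/2\ge t_0/4$. By (9) and Lemma A.2(iii),
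$$\tilde x_{j+1}=\tilde x_j-\eta_j\big(U(\tilde x_j)+\mathcal E_j\big),\qquad |\mathcal E_j|\le\min\{K,\ K\varsigma+\xi_j'\}.$$
Summing and using (10), for small $\varsigma$,
$$t(\tilde x_{k+1})\ge t_0+(2\theta-K\varsigma)\tau_{k+1}-\varsigma(t_0+\tau_{k+1})\ge t_0/2+\theta\tau_{k+1}.$$

Fix $a$, and let $i\le k$ be the last index with $V_a(\tilde x_i)\le0$. It exists because $\tilde x_0\in\mathcal K_0$. Each step has length at most $K\eta_0\le K\varsigma t_0$, so Taylor's formula applies, with second-order error at most $K\varsigma\eta_j$. Using (10) again,
$$V_a(\tilde x_{k+1})\le K\eta_0+\sum_{i<j\le k}\eta_j(-2\theta+K\varsigma+K\xi_j')\le K\varsigma(t_0+\tau_{k+1})\le\omega_0\,t(\tilde x_{k+1}).$$
Thus $\tilde x_{k+1}\in\mathcal K$, which closes the induction. The lemma follows from $t(x_k)\ge t(\tilde x_k)/2$. ∎

**Proof of Theorem 4.3.** The bounds on $\kappa$ and $d$ follow from Lemma B.3. Since $|x|\ge t(x)$, part (b) is Lemma B.4 with $k_0=0$, applied to interior points of $\mathcal K_0$ with $t>\max\{2t_*,1\}$.

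For (a), fix $\eta$, $R_1$ and $\bar y$, and let $\mathcal A_k=\{|x_k|\le R_1,\ Y_k\le\bar y\}$. We show that from $\mathcal A_k$ the noise can steer the iterate far into $\mathcal K_0$.

Pick an interior point $x^\circ$ of $\mathcal K_0$ with $\|x^\circ\|_\infty\le1$. Given $J$, choose $o_0,\dots,o_{J-1}\in\{\pm1\}^d$ such that each coordinate changes sign at most once and $\sum_jo_j=-Jx^\circ+O(1)$. Consider the event
$$|y_{k+j}-o_j|\le\varsigma\qquad\text{for all }j<J .$$
Because $|c_\gamma|\le1$, its probability given $\mathcal F_k$ is at least some $p(J,\varsigma)>0$.

On this event and $\mathcal A_k$, inequalities (2) and (3) give
$$u_{k+j}=\frac{o_j}{1+\bar\epsilon}+O(\varsigma),$$
except during $O(\log(1/\varsigma))$ steps after the start or after a sign change. For the sign, $u_{k+j}=o_j$ exactly, and we read $\bar\epsilon=0$. Hence, as $J\to\infty$,
$$x_{k+J}=\frac{J\eta}{1+\bar\epsilon}\big(x^\circ+O(\varsigma)+o(1)\big).$$
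Also $|Z_{k+j}|\le\sqrt d+1+1/s$ on this event, so $Y_{k+J}$ is bounded independently of $J$. For small $\varsigma$ and then large $J$, Lemma B.4 applies at time $k+J$ with $\iota=\frac12$. Therefore
$$\mathbb P\big(|x_j|\to\infty\mid\mathcal F_k\big)\ge p/2\qquad\text{on }\mathcal A_k,$$
with $p$ independent of $k$.

By Lévy's zero–one law, the left side tends to zero almost surely on the event $\{|x_j|\not\to\infty\}$. So on that event only finitely many $\mathcal A_k$ occur. The same is trivially true on its complement. Thus $\mathbb P(\mathcal A_k)\to0$. Since $\mathbb P(Y_k>\bar y)\le\bar Y/\bar y$ and $\bar y$ is arbitrary, $\mathbb P(|x_k|\le R_1)\to0$.

For DP-SignSGD, $Y_k=0$, so every ball is visited finitely often almost surely. ∎

## C Limitations

The threshold is determined up to absolute constants. Those of Theorem 4.3 come from an approximation argument and are likely to be large. The divergent dataset is a worst case. It violates the isotropic noise model of [2], and we make no claim about how often the effect occurs on real data.

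We treat a clipping threshold that is constant during training, with no weight decay or projection. For DP-Adam and DP-AdamNorm we prove only an upper bound on the asymptotic loss as $s\to\infty$, and its logarithmic factor may be an artifact of the proof.
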